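# EXACT FIXED-DOMAIN LIKELIHOOD FOR MATÉRN RANDOM FIELDS OF ARBITRARY SMOOTHNESS ON AN INTERVAL, A DISC OR A BALL

Claude

*Autonomous unpublished manuscript*

Loh [*Ann. Statist.* **33** (2005) 2344–2394] evaluated the likelihood and Fisher information of a multiplicative Matérn field of smoothness 3/2. This article treats every smoothness, and isotropic fields as well. Consider a mean-zero Gaussian Matérn field of known smoothness, observed without error on an interval, a disc or a three-dimensional ball. The likelihood of the range parameter, given the whole record, is obtained as an explicit series whose coefficients come from solutions of the third Painlevé equation. It is the limit of the likelihood ratios of every sequence of designs that becomes dense. The Fisher information is evaluated in terms of a single such solution. The formulas describe the continuous record and the dense-sampling limit, not finite samples.

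**1. Introduction.** The Matérn model is the standard covariance model of spatial statistics and of computer experiments (Stein [20]). It is the mean-zero Gaussian field $X(y)$, $y\in\mathbb R^d$, with

$$\operatorname{Cov}(X(y),X(y'))=\int_{\mathbb R^d}\frac{\phi\,e^{i\omega\cdot(y-y')}}{(\theta^2+|\omega|^2)^{\lambda}}\,d\omega,\qquad \lambda=\alpha+\frac d2, \tag{1}$$

where $\alpha>0$ is the smoothness, $\phi>0$ is a scale and $\theta>0$ is the inverse range. On a bounded domain with $d\le3$, Zhang [24] showed that changing $\theta$ alone gives an equivalent law. The limiting experiment is therefore nondegenerate: $\theta$ has a likelihood function, and even a complete record carries only finite information about it. For $d\ge4$ the laws are orthogonal (Anderes [1], Pillai [19]).

Evaluations of this likelihood have relied on a Markov property. Hájek [14] treated rational spectral densities, which for $d=1$ means $\alpha=1/2,3/2,\ldots$. Ying [23] and Zhang and Zimmerman [25] studied $\alpha=1/2$. Loh [15] inverted the covariance matrix of a regular grid on $[0,1]$ for $\alpha=3/2$. He found that its determinant depends on $\theta$ asymptotically through $\theta^{-4}e^{-2\theta}$, and that the information is $(2\theta+5)/\theta^2$. These two quantities govern his multiplicative model. The isotropic model was set aside there as intractable.

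For other values of $\alpha$ one uses approximations (Bolin, Mehandiratta and Simas [3]) or numerical studies ([20], Section 6.6; De Oliveira and Han [9]). Castruccio [4, 5] recently showed, for a broad class of models, which parameters have finite information, and that the fitted Matérn range has a random limit when $d\le3$. To our knowledge, neither the limiting likelihood nor the value of the information has been found outside Markov cases.

This article finds both, for every $\alpha>0$ and $d\le3$, when the domain is a ball of radius $R$. Put $t=\theta^2R^2$ and $\mu_\ell=\ell+d/2-1$. Let $N_\ell$ be the number of linearly independent spherical harmonics of degree $\ell$. For $d=1$ the ball is an interval, $N_0=N_1=1$, and all other $N_\ell$ vanish. To each degree belongs a solution $\sigma_{\mu,\lambda}(t)$, $\mu=\mu_\ell$, of

$$(t\ddot\sigma)^2=\{\tfrac14+(\lambda-\mu)\dot\sigma\}^2-\dot\sigma(1+4\lambda\dot\sigma)(\sigma-t\dot\sigma). \tag{2}$$

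Up to an affine change of variables, this is the sigma form of the third Painlevé equation (Okamoto [18]). We identify the solutions, and express the determinant and the inverse of the covariance operator through them. One consequence is that, for $\lambda\ne1$, the Fisher information about $\theta$ is

$$\mathcal I(\theta)=\frac{2\lambda^2}{(\lambda-1)\theta^2}\sum_{\ell\ge0}N_\ell\Big\{\frac t4+t\dot\sigma_{\mu_\ell,\lambda}-\sigma_{\mu_\ell,\lambda}(\sigma_{\mu_\ell,\lambda}+\ell-\alpha)\Big\}. \tag{3}$$

On an interval the sum has two terms, and for $\alpha=3/2$ it reduces to Loh's value.

REMARK. Several ingredients have precedents. The use of spaces of entire functions to study a Gaussian process on an interval goes back to Krein and de Branges [8, 10]. Dzhaparidze, van Zanten and Zareba [11] combined it with spherical harmonics for fractional Brownian fields. Painlevé equations are known to govern scattering by a strip [17], Toeplitz determinants with an emerging singularity [7], and averages over the Bessel point process [12, 21]. The determinant (23) below is an average of this last kind, and we do not claim equation (2) as new for it. That determinant exists only for degrees $\ell>\alpha$, and so never for $\ell=0$. Our argument covers all degrees. It adapts the ladder operator method for orthogonal polynomials (Magnus [16], Chen and Ismail [6]), with the exponent $\lambda$ taking the place of the polynomial degree.

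The article is arranged as follows. Theorem 1 in Section 2 inverts the covariance by expanding the field in independent coordinates. Theorems 2 and 3 in Section 3 derive (2) and identify its solutions. Theorem 4 in Section 4 gives the likelihood. Section 5 proves (3) and extends Loh's information matrix to all $\alpha$. Section 6 gives approximations for long intervals. Appendix A contains two standard lemmas. The field $X(R\,\cdot)$ has parameters $\phi R^{2\alpha}$ and $\theta R$, so we take $R=1$ in the proofs. We write $\rho=\sqrt t$.

**2. Inverse.** Fix $\mu>-1$ and $t>0$, and write $z=x+t$. A prime denotes $d/dx$, and a dot denotes $\partial/\partial t$ at fixed $x$. For $\gamma\in\mathbb R$, let $H_\gamma=H_{\mu,\gamma}$ consist of the entire functions $F$, real on the real axis, such that $k\mapsto F(k^2)$ has exponential type at most 1 and

$$\|F\|_\gamma^2=\int_0^\infty F(x)^2x^\mu z^{-\gamma}\,dx<\infty .$$

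By Lemma A.1, this is a Hilbert space with continuous point evaluations, and as a set it does not depend on $t$. We have $H_\gamma\subset H_{\gamma+1}$. Multiplication by $z$ is an isometry of $H_{\gamma-2}$ onto $\{F\in H_\gamma:F(-t)=0\}$.

For large $N$, the function $F_N(k^2)=\{(N/k)\sin(k/N)\}^N$ lies in $H_\gamma$, and it is positive on the negative axis. Hence there are unique $P_\gamma\in H_\gamma$ and $c_\gamma>0$ such that

$$P_\gamma(-t)=1,\qquad \langle P_\gamma,F\rangle_\gamma=c_\gamma F(-t)\quad\forall\,F\in H_\gamma. \tag{4}$$

The inner product and the functional $F\mapsto F(-t)$ depend analytically on $t$ in norm, and therefore so do $P_\gamma$ and $c_\gamma$. Put $\kappa_\gamma=c_{\gamma+1}/c_\gamma$. Define the operator $S_\gamma$ on $H_\gamma$ by $\langle S_\gamma F,G\rangle_\gamma=\langle F,G\rangle_{\gamma+1}$. The $t$-derivative of the inner product is then $-\gamma\langle S_\gamma\cdot,\cdot\rangle_\gamma$.

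PROPOSITION 1. (a) *The functions $e_j=c_{\gamma-2j}^{-1/2}z^jP_{\gamma-2j}$, $j\ge0$, are an orthonormal basis of $H_\gamma$, and*

$$P_\gamma=P_{\gamma+1}+\kappa_{\gamma-1}zP_{\gamma-1}. \tag{5}$$

(b) *In this basis $S_\gamma$ is tridiagonal. Its diagonal entries are $a_j=\kappa_{\gamma-2j}+\kappa_{\gamma-2j-1}$, and its $(j,j+1)$th entries are $b_j=(\kappa_{\gamma-2j-1}\kappa_{\gamma-2j-2})^{1/2}$. Moreover,*

$$\dot e_j=jb_{j-1}e_{j-1}+\tfrac12\gamma a_je_j+(\gamma-j-1)b_je_{j+1}. \tag{6}$$

(c) *$S_\gamma$ is of trace class, its eigenvalues lie in $(0,1/t)$, and $P_{\gamma+2}(x)=\det(I-zS_\gamma)$.*

PROOF. (a) By (4), $e_j$ spans the orthogonal complement of $z^{j+1}H_{\gamma-2j-2}$ in $z^jH_{\gamma-2j}$. A function orthogonal to every $e_j$ vanishes to infinite order at $-t$, so it is zero. Now expand $P_\gamma$ in the corresponding basis of $H_{\gamma+1}$. The coefficient of $P_{\gamma+1}$ is $P_\gamma(-t)=1$. For $j\ge1$,

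$$\langle P_\gamma,z^jP_{\gamma+1-2j}\rangle_{\gamma+1}=\langle P_\gamma,z^{j-1}P_{\gamma+1-2j}\rangle_\gamma,$$

which is $c_\gamma$ if $j=1$ and $0$ otherwise. This gives (5).

(b) Let $e_j^+$ be the basis of $H_{\gamma+1}$. By (5), $e_j=\kappa_{\gamma-2j}^{1/2}e_j^++\kappa_{\gamma-2j-1}^{1/2}e^+_{j+1}$, which yields the entries of $S_\gamma$. The function $\dot e_j$ equals $jc_{\gamma-2j}^{-1/2}z^{j-1}+O(z^j)$. So it is orthogonal to $e_i$ for $i<j-1$, and $\langle\dot e_j,e_{j-1}\rangle_\gamma=jb_{j-1}$. Differentiating the orthonormality relations gives

$$\langle\dot e_i,e_j\rangle_\gamma+\langle e_i,\dot e_j\rangle_\gamma=\gamma\langle S_\gamma e_i,e_j\rangle_\gamma,$$

and (6) follows.

(c) Write $P=P_{\gamma+2}$. Since $\langle P,G\rangle_{\gamma+1}=\langle P,zG\rangle_{\gamma+2}=0$ for $G\in H_\gamma$, we have

$$S_\gamma F=\{F-F(-t)P\}/z. \tag{7}$$

The operator $S_\gamma$ is self-adjoint and, by Lemma A.1, compact. Its eigenvalues lie in $(0,1/t)$ because $0<1/z<1/t$ for $x>0$. By (7), $S_\gamma F=\varepsilon F$ if and only if $(1-\varepsilon z)F=F(-t)P$. Thus the eigenvalues are simple, and they are exactly the reciprocals of the complex zeros of $P$ in the variable $z$. At a multiple zero, $F_i=P/(1-\varepsilon z)^i$ would satisfy $(S_\gamma-\varepsilon)F_2=\varepsilon F_1$ and $(S_\gamma-\varepsilon)F_1=0$, contradicting self-adjointness. As $P$ has order at most $1/2$, Hadamard's factorization theorem completes the proof. □

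We now define the central quantity,

$$\sigma_\gamma=\sigma_{\mu,\gamma}(t)=t\operatorname{tr}S_\gamma=t\sum_{j\ge0}\kappa_{\gamma-j}=-tP'_{\gamma+2}(-t). \tag{8}$$

Then $t\kappa_\gamma=\sigma_\gamma-\sigma_{\gamma-1}$. As $j\to\infty$ we have $\sigma_{\gamma-j}\downarrow0$, so $P_{\gamma-j}\to1$ by part (c). Iterating (5) gives

$$P_{\gamma+2}=1+\sum_{i\ge1}(-z)^i\sum\kappa_{\gamma-j_1}\cdots\kappa_{\gamma-j_i}, \tag{9}$$

where the inner sum is over $j_1\ge0$ and $j_{r+1}\ge j_r+2$. The basis is therefore explicit once the $\sigma_\gamma$ and $c_\gamma$ are known. Section 3 determines them.

We return to the field on the unit ball. Let $Y$ run through real homogeneous harmonic polynomials that form an orthonormal basis on the unit sphere. When $Y$ has degree $\ell$, we take $\mu=\mu_\ell$ and $\gamma=\lambda$. With $j_\mu(x)=x^{-\mu/2}J_\mu(\sqrt x)$, the plane wave expansion reads

$$e^{i\omega\cdot y}=(2\pi)^{d/2}\sum_Y Y(y)\,i^\ell Y(\omega)\,j_\mu(|y|^2|\omega|^2). \tag{10}$$

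The spectral isometry sends $X(y)$ to $e^{i\omega\cdot y}$. Let $\xi_{Y,j}(t)$ be the random variable sent to $(2/\phi)^{1/2}i^\ell Y(\omega)e_j(|\omega|^2)$.

THEOREM 1. *Let $d\ge1$ and $\alpha>0$. Under* (1), *the $\xi_{Y,j}(t)$ are independent standard normal variables, and they span the same closed linear space as $\{X(y):|y|\le1\}$. For $|y|\le1$,*

$$X(y)=(2\pi)^{d/2}(\phi/2)^{1/2}\sum_Y\sum_{j\ge0}\xi_{Y,j}(t)\,Y(y)\,\psi_{\ell,j}(|y|)$$

*in mean square. The $\psi_{\ell,j}$ are finite combinations of modified Bessel functions, found recursively by comparing powers of $z$ in*

$$\sum_{j\ge0}\psi_{\ell,j}(r)e_j(x)=\sum_{i\ge0}\frac{(-r^2z/2)^i}{i!}\,\frac{I_{\mu+i}(\rho r)}{(\rho r)^{\mu+i}} .$$

PROOF. The first assertion follows from Lemma A.2 and Proposition 1(a). The expansion follows from (10), with $\psi_{\ell,j}(r)=\langle j_\mu(r^2\cdot),e_j\rangle_\lambda$. Since $j_\mu'=-j_{\mu+1}/2$, the right-hand side of the last display is the Taylor series of $j_\mu(r^2x)$ about $x=-t$. The resulting equations are triangular because $e_j$ has a zero of order exactly $j$ there. □

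REMARK. For $|y|>1$ the same series, with $\psi_{\ell,j}(r)=\langle j_\mu(r^2\cdot),e_j\rangle_\lambda$, is the orthogonal projection of $X(y)$ on the data. It is thus the kriging predictor.

**3. Determinant.** On a finite-dimensional subspace of $H_\gamma$, the logarithmic $t$-derivative of a Gram determinant is $-\gamma$ times the trace of the compression of $S_\gamma$. We accordingly define $\tau_\gamma=\tau_{\mu,\gamma}(t)>0$, up to a constant factor, by

$$t\dot\tau_\gamma/\tau_\gamma=-\gamma\sigma_\gamma. \tag{11}$$

Put

$$v_\gamma=\gamma\sigma_\gamma-(\gamma-1)\sigma_{\gamma-1},\qquad m_\gamma=\mu+v_\gamma+v_{\gamma+1},\qquad h_\gamma=m_\gamma-\gamma.$$

We shall often use

$$\begin{aligned}v_\gamma&=\sigma_\gamma+(\gamma-1)t\kappa_\gamma=\sigma_{\gamma-1}+\gamma t\kappa_\gamma,\\ v_\gamma+v_{\gamma+1}&=2\sigma_{\gamma-1}+(\gamma+1)t(\kappa_\gamma+\kappa_{\gamma+1}).\end{aligned} \tag{12}$$

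PROPOSITION 2. *For every real $\gamma$ we have $h_\gamma>0$ and*

$$4\kappa_\gamma h_\gamma h_{\gamma-1}=1,\qquad v_\gamma(v_\gamma+\mu)=t\kappa_\gamma m_\gamma m_{\gamma-1}, \tag{13}$$

$$\frac{t\dot c_\gamma}{c_\gamma}=-(v_\gamma+v_{\gamma-1}),\qquad\dot\sigma_\gamma=\frac1{4h_\gamma},\qquad\frac{t\dot h_\gamma}{h_\gamma}=v_{\gamma+1}-v_\gamma. \tag{14}$$

*Also, $\kappa_{\gamma-j}=O(j^{-2})$ as $j\to\infty$, locally uniformly in $t>0$.*

PROOF. *Step 1: a differential equation in $x$.* By Lemma A.1, $xP'_{\gamma+1}\in H_{\gamma+2}$. Write

$$xP'_{\gamma+1}=\sum_{j\ge0}A_jz^jP_{\gamma+2-2j}.$$

Evaluation at $x=-t$ gives $A_0=\sigma_{\gamma-1}$. For $j\ge1$, put $G=z^{j-1}P_{\gamma+2-2j}\in H_\gamma$. Integration by parts gives

$$\begin{aligned}A_jc_{\gamma+2-2j}&=\langle xP'_{\gamma+1},G\rangle_{\gamma+1}\\&=-\langle P_{\gamma+1},xG'+(\mu-\gamma)G\rangle_{\gamma+1}-(\gamma+1)t\langle P_{\gamma+1},G\rangle_{\gamma+2}.\end{aligned}$$

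All the integrals converge absolutely by the Cauchy–Schwarz inequality, since $xG'\in H_{\gamma+1}$. The boundary term is $x$ times the integrable function $P_{\gamma+1}Gx^\mu z^{-\gamma-1}$. It therefore vanishes along a sequence tending to infinity, and it vanishes at $0$ because $\mu>-1$.

For $j\ge2$, $G/z$ is entire and (4) evaluates every term. We get $A_j=0$ for $j\ge3$, and $A_2=-\gamma t\kappa_\gamma\kappa_{\gamma-1}\kappa_{\gamma-2}$. For $j=1$, (5) and Proposition 1(b) give

$$\langle P_{\gamma+1},P_\gamma\rangle_{\gamma+2}=c_{\gamma+2}+\kappa_\gamma\|P_\gamma\|^2_{\gamma+1}=c_{\gamma+1}(\kappa_{\gamma+1}+\kappa_\gamma+\kappa_{\gamma-1}).$$

Hence

$$A_1=-\kappa_\gamma\{\mu-\gamma+\sigma_{\gamma-2}+(\gamma+1)t(\kappa_{\gamma+1}+\kappa_\gamma+\kappa_{\gamma-1})\}.$$

By (5),

$$P_{\gamma+2}=P_{\gamma+1}-\kappa_\gamma zP_\gamma,\qquad\kappa_{\gamma-1}\kappa_{\gamma-2}z^2P_{\gamma-2}=P_\gamma-P_{\gamma+1}-\kappa_{\gamma-1}zP_\gamma.$$

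Substituting these and using (12), we obtain

$$xP'_{\gamma+1}=v_\gamma P_{\gamma+1}-\kappa_\gamma(h_\gamma z+\gamma t)P_\gamma. \tag{15}$$

Lowering $\gamma$ by one and using (5) again gives

$$xP_\gamma'=v_{\gamma-1}P_\gamma-\{h_{\gamma-1}+(\gamma-1)t/z\}(P_\gamma-P_{\gamma+1}). \tag{16}$$

*Step 2: the point $x=0$.* Here (15) and (16) become

$$v_\gamma P_{\gamma+1}(0)=t\kappa_\gamma m_\gamma P_\gamma(0),\qquad(\mu+v_\gamma)P_\gamma(0)=m_{\gamma-1}P_{\gamma+1}(0). \tag{17}$$

By Proposition 1(c), every $P_\gamma$ is positive on $(-\infty,0]$. The second identity in (13) follows.

*Step 3: the limit $x\to-\infty$.* Let $x_0=-y^2$ and $z_0=x_0+t<0$. The function $G=(I-z_0S_\gamma)^{-1}F_N$ has $\|G\|_\gamma\le\|F_N\|_\gamma$, so $G(-t)$ is bounded in $y$. Evaluating $F_N=G-z_0S_\gamma G$ at $x_0$ by means of (7) gives

$$F_N(x_0)=G(-t)P_{\gamma+2}(x_0).$$

Hence $P_{\gamma+2}(-y^2)\ge Ce^yy^{-N}$ for large $y$, with $C>0$. Together with the upper bound in Lemma A.1, this shows that $\log P_\gamma(-y^2)=y+O(\log y)$ for every $\gamma$.

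By Proposition 1(c), $\log P_\gamma$ is concave on $(-\infty,0]$. The asymptotic relation may therefore be differentiated, and $xP_\gamma'/P_\gamma\sim y/2$ at $x=-y^2$. With $w=P_{\gamma+1}(-y^2)/P_\gamma(-y^2)>0$, equations (15) and (16) give

$$\frac y2\sim\frac{\kappa_\gamma\{h_\gamma y^2+O(1)\}}{w},\qquad\frac y2\sim\{h_{\gamma-1}+O(y^{-2})\}w.$$

Multiplying them proves the first identity in (13). The second relation then shows that $h_{\gamma-1}>0$.

*Step 4: derivatives in $t$.* Differentiate $e_0(-t)=c_\gamma^{-1/2}$, using (6) and (8). This gives

$$-t\dot c_\gamma/c_\gamma=\gamma t(\kappa_\gamma+\kappa_{\gamma-1})+2\sigma_{\gamma-2},$$

which by (12) is the first identity in (14). Consequently,

$$t\dot\kappa_\gamma/\kappa_\gamma=v_{\gamma-1}-v_{\gamma+1}=h_{\gamma-1}-h_\gamma-1. \tag{18}$$

By (13),

$$\dot\sigma_\gamma-\dot\sigma_{\gamma-1}=\kappa_\gamma(h_{\gamma-1}-h_\gamma)=\frac1{4h_\gamma}-\frac1{4h_{\gamma-1}}.$$

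Thus $\dot\sigma_{\gamma-j}-1/(4h_{\gamma-j})$ does not depend on $j$. By Dini's theorem, $\sigma_{\gamma-j}\to0$ locally uniformly. So (12) gives $v_{\gamma-j}=o(j)$ and $h_{\gamma-j}\sim j$, also locally uniformly. Integrating over an arbitrary compact interval and letting $j\to\infty$ proves the second identity in (14). The bound on $\kappa_{\gamma-j}$ follows from (13).

Finally, $\dot v_\gamma=\gamma/(4h_\gamma)-(\gamma-1)/(4h_{\gamma-1})$. Hence

$$\dot h_\gamma=\frac{\gamma+1}{4h_{\gamma+1}}-\frac{\gamma-1}{4h_{\gamma-1}}=h_\gamma\{(\gamma+1)\kappa_{\gamma+1}-(\gamma-1)\kappa_\gamma\},$$

which by (12) is the third identity in (14). □

THEOREM 2. *Let $\mu>-1$ and $\gamma\in\mathbb R$. The function $\sigma=\sigma_{\mu,\gamma}$ is analytic on $(0,\infty)$, has $\dot\sigma>0$, and satisfies* (2) *with $\gamma$ in place of $\lambda$. Put*

$$m=\gamma+\frac1{4\dot\sigma},\qquad u=\frac12\Big(m-\mu-\frac{t\ddot\sigma}{\dot\sigma}\Big),\qquad v=\frac12\Big(m-\mu+\frac{t\ddot\sigma}{\dot\sigma}\Big). \tag{19}$$

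*Then*

$$(\gamma+1)\sigma_{\mu,\gamma+1}=\gamma\sigma+u,\qquad m\,\sigma_{\mu+1,\gamma}=m\sigma-v. \tag{20}$$

PROOF. By (14), the quantities in (19) are $m=m_\gamma$, $u=v_{\gamma+1}$ and $v=v_\gamma$. The first relation in (20) is then the definition of $v_{\gamma+1}$. Next, (12)–(14) give

$$t\kappa_\gamma m_{\gamma-1}=t\kappa_\gamma h_{\gamma-1}+(\gamma-1)t\kappa_\gamma=t\dot\sigma+v-\sigma.$$

So the second identity in (13) reads $v(v+\mu)=m(t\dot\sigma+v-\sigma)$. As $u+v=m-\mu$, this is

$$uv=m(\sigma-t\dot\sigma). \tag{21}$$

Inserting (19) and multiplying by $4\dot\sigma^2$ gives (2).

For the last relation, let $Q$ be the function (4) of the space $H_{\mu+1,\gamma+2}$. Then $xQ\in H_{\mu,\gamma+3}$. For $j\ge2$, its inner product with $z^jP_{\gamma+3-2j}$ equals that of $Q$ with $z^{j-1}P_{\gamma+3-2j}$ in $H_{\mu+1,\gamma+2}$, which is zero. By (5), $xQ$ is therefore a combination of $P_{\gamma+2}$ and $zP_{\gamma+1}$. Evaluating at $x=-t$ and at $x=0$, we find

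$$xQ=-tP_{\gamma+2}+BzP_{\gamma+1},\qquad B=P_{\gamma+2}(0)/P_{\gamma+1}(0).$$

Differentiating at $x=-t$ gives $1+\sigma_{\mu+1,\gamma}=\sigma+B$. By (17), $mB=\mu+u=m-v$. This proves Theorem 2. □

It remains to say which solutions of (2) these are. We use the Paley–Wiener theorem for the Hankel transform ([8], Section 50). It states that for $\beta>-1$, the space defined as in Section 2 with weight $x^\beta$ has the reproducing kernel

$$\mathcal B_\beta(x,x')=\frac12\int_0^1j_\beta(r^2x)j_\beta(r^2x')r^{2\beta+1}\,dr. \tag{22}$$

We also write $\mathcal B_\beta$ for the corresponding projection on $L^2(x^\beta dx)$.

THEOREM 3. (a) *If $\beta=\mu-\gamma>-1$, we may take*

$$\tau_{\mu,\gamma}(t)=\det\big[I+\mathcal B_\beta\{(1+t/x)^{-\gamma}-1\}\mathcal B_\beta\big], \tag{23}$$

*and with this normalization $c_\gamma=4^{\beta+1}\Gamma(\beta+1)\Gamma(\beta+2)\,\tau_\gamma/\tau_{\gamma-2}$.*

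(b) *For all $\mu>-1$, we may take $\tau_{\mu,1}(t)=\rho^\mu K_\mu(\rho)$.*

(c) *Fix $\alpha$ and $d$. If $\lambda$ is an integer, let $\gamma_0=1$. Otherwise let $\gamma_0\in[\mu_0,\mu_0+1)$ differ from $\lambda$ by an integer. Then every $\sigma_{\mu_\ell,\lambda}$ and its derivatives are rational functions of $t$, $\sigma$, $\dot\sigma$ and $\ddot\sigma$, for the single function $\sigma=\sigma_{\mu_0,\gamma_0}$ specified by* (11) *and part* (a) *or* (b).

PROOF. (a) By Lemma A.1, $H_\gamma$ coincides as a set with the range of $\mathcal B_\beta$. Its inner product is represented there by the compression $G_t$ of $(1+t/x)^{-\gamma}$. The function $\mathcal B_\beta(x,x)x^\beta$ is $O(x^\beta)$ at $0$ and $O(x^{-1/2})$ at infinity. Hence $G_t-I$ is of trace class, is differentiable in trace norm for $t>0$, and tends to $0$ in that norm as $t\to0$. Therefore

$$\frac{d}{dt}\log\det G_t=\operatorname{tr}G_t^{-1}\dot G_t=-\gamma\operatorname{tr}S_\gamma,$$

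which proves (23). Since $v_\gamma+v_{\gamma-1}=\gamma\sigma_\gamma-(\gamma-2)\sigma_{\gamma-2}$, (14) shows that $c_\gamma\tau_{\gamma-2}/\tau_\gamma$ is constant. Its limit at $t=0$ is $1/\mathcal B_\beta(0,0)$, the stated constant.

(b) For $\gamma=1$ we have $v_1=\sigma_1$ and $m_0=h_0$. So (13) and (14) give

$$t\dot\sigma_1=\sigma_1^2+\mu\sigma_1-t/4. \tag{24}$$

By (11), $\rho^{-\mu}\tau_1$ then solves the modified Bessel equation of order $\mu$. As $\tau_1$ is positive and decreasing, it has no $I_\mu$ component.

(c) Apply the first relation in (20) to pass from $\gamma_0$ to $\lambda$, and the second to raise $\mu$. The divisions are legitimate because $\gamma_0>-1$ and $m_\lambda>\lambda>0$. By Proposition 2, $\sigma$, $h=1/(4\dot\sigma)$ and $v$ satisfy

$$\dot\sigma=\frac1{4h},\qquad t\dot h=h(h+\gamma-\mu-2v),\qquad t\dot v=\frac{\gamma t}{4h}-h(v-\sigma).$$

So the rational functions of $t,\sigma,\dot\sigma,\ddot\sigma$ are closed under differentiation. □

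Theorems 2 and 3 also determine all the constants in Theorem 1. Part (a) covers $\gamma<\mu+1$, and larger $\gamma$ follow from (20) and $c_{\gamma+1}=\kappa_\gamma c_\gamma$. At $\gamma=0$, where (11) is uninformative, (8) gives $\sigma_0=t\int_0^\infty\mathcal B_\mu(x,x)x^\mu z^{-1}dx$.

REMARK. By (11), the last identity in (14) is the Toda equation $\tau_{\gamma+1}\tau_{\gamma-1}\propto\tau_\gamma^2\dot\sigma_\gamma$. For Whittle's planar field [22], where $d=2$, $\alpha=1$ and $\lambda=2$, it combines with (24) to give

$$\tau_{\ell,2}\propto\rho^{2\ell}\{K_{\ell-1}(\rho)K_{\ell+1}(\rho)-K_\ell(\rho)^2\}.$$

**4. Likelihood.** Let $\mathbb P_t$ be the law of $\{X(y):|y|\le1\}$, with $\alpha$ and $\phi$ fixed. Call a sequence of designs $D_n$ *dense* if $D_n$ consists of $n$ distinct points of the ball and the distance from each point of the ball to $D_n$ tends to zero. The designs need not be nested or regular. Let $\Sigma_n(t)$ be the covariance matrix on $D_n$, and let $L_n(\phi,t)$ be the likelihood.

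THEOREM 4. *Let $d\le3$ and $\alpha>0$, and let $(\phi,t_0)$ be the true parameter. Then $\log(d\mathbb P_t/d\mathbb P_{t_0})$ equals*

$$\Lambda(t)=-\frac12\sum_Y\Big[\log\frac{\tau_{\mu_\ell,\lambda}(t)}{\tau_{\mu_\ell,\lambda}(t_0)}+\sum_{j\ge0}\{\xi_{Y,j}(t)^2-\xi_{Y,j}(t_0)^2\}\Big], \tag{25}$$

*where both series converge in mean square. For every dense sequence of designs,*

$$\log\frac{L_n(\phi,t)}{L_n(\phi,t_0)}\quad\text{and}\quad\log\frac{\max_{\tilde\phi}L_n(\tilde\phi,t)}{\max_{\tilde\phi}L_n(\tilde\phi,t_0)}$$

*converge in probability to $\Lambda(t)$, uniformly on compact subsets of $(0,\infty)$. If $d=1$, then also*

$$\frac{|\Sigma_n(t)|}{|\Sigma_n(t_0)|}\to\frac{\tau_{-1/2,\lambda}(t)\,\tau_{1/2,\lambda}(t)}{\tau_{-1/2,\lambda}(t_0)\,\tau_{1/2,\lambda}(t_0)}.$$

PROOF. Restrict $t$ to a compact interval containing $t_0$. Give the space $\mathbf H$ of Lemma A.2 its inner product at $t$, and let $\mathbf S=\bigoplus_YS_{\mu_\ell,\lambda}$. This operator has bounded Hilbert–Schmidt norm $\|\mathbf S\|_2$, by that lemma.

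Let $\Pi_n$ project onto the span of $\{e^{i\omega\cdot y}:y\in D_n\}$, and put $\mathbf S_n=\Pi_n\mathbf S\Pi_n$. By mean square continuity, $\Pi_n\to I$ strongly. Hence $\|\mathbf S_n-\mathbf S\|_2\to0$, while $\|\mathbf S_n\|_2\le\|\mathbf S\|_2$.

Let $Q_n(t)$ be the quadratic form of $\Sigma_n(t)^{-1}$ in the data, and let $\xi$ be the vector of all the $\xi_{Y,j}(t)$. Differentiating the Gram matrix $\Sigma_n(t)$ gives

$$\frac d{dt}\log|\Sigma_n|=-\lambda\operatorname{tr}\mathbf S_n,\qquad\dot Q_n=\lambda\,\xi^\top\mathbf S_n\xi. \tag{26}$$

For $d=1$, $\mathbf S$ is of trace class and $0\le\operatorname{tr}\mathbf S_n\le\operatorname{tr}\mathbf S$. The determinant limit follows by dominated convergence.

For a self-adjoint $A$ of finite rank, put $q_t(A)=\xi^\top A\xi-\operatorname{tr}A$. Under $\mathbb P_{t_0}$, the covariance operator $C$ of $\xi$ is the compression of $\{(t+|\omega|^2)/(t_0+|\omega|^2)\}^\lambda$. It is bounded above and away from zero, and $-K\mathbf S\le C-I\le K\mathbf S$ for a constant $K$. So $\|C-I\|_2$ is bounded, and the laws are equivalent by the Feldman–Hájek theorem. Also,

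$$E\,q_t(A)^2=2\operatorname{tr}(AC)^2+\{\operatorname{tr}A(C-I)\}^2\le K'\|A\|_2^2 .$$

Thus $q_t$ extends continuously to Hilbert–Schmidt operators. By (26) and dominated convergence,

$$\log\frac{L_n(\phi,t)}{L_n(\phi,t_0)}=-\frac\lambda2\int_{t_0}^tq_s(\mathbf S_n)\,ds\ \to\ -\frac\lambda2\int_{t_0}^tq_s(\mathbf S)\,ds, \tag{27}$$

and the supremum over $t$ of the error tends to zero in mean square. Taking nested designs and using martingale convergence identifies the limit as $\log(d\mathbb P_t/d\mathbb P_{t_0})$.

The limit in (27) is the mean square sum of the contributions of the individual $Y$. Fix $Y$. The $\xi_j=\xi_{Y,j}(t)$ satisfy the linear equations (6) with $\gamma=\lambda$, so

$$\frac d{dt}\sum_{j\le J}\xi_j^2=\lambda\Big\{\sum_{j\le J}a_j\xi_j^2+2\sum_{j<J}b_j\xi_j\xi_{j+1}\Big\}+2(\lambda-J-1)b_J\xi_J\xi_{J+1}.$$

Since $b_J=O(J^{-2})$, the last term has $L^2$ norm $O(1/J)$. The expression in braces converges to $\xi^\top S_\lambda\xi$. Integrating and using (11) gives (25).

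It remains to treat the profile likelihood. Its log ratio differs from the left-hand side of (27) by

$$\frac{\Delta_n}2-\frac n2\log\Big\{1+\frac{\Delta_n}{Q_n(t_0)}\Big\},\qquad\Delta_n=Q_n(t)-Q_n(t_0).$$

The trace of $\mathbf S_n$ is at most the sum of the $n$ largest eigenvalues of $\mathbf S$. These eigenvalues are square summable, so

$$\operatorname{tr}\mathbf S_n=o(n^{1/2}),\qquad\operatorname{tr}\mathbf S_n\le n^{1/2}\|\mathbf S\|_2. \tag{28}$$

By (26), $\Delta_n=o_P(n^{1/2})$ uniformly in $t$. As $Q_n(t_0)=n+O_P(n^{1/2})$, the difference is $o_P(1)$ uniformly. □

REMARK. Proposition 1(c) also gives the exact law of the score $U=-\frac\lambda2q_t(\mathbf S)$ at the true value $t$. With the branch that is continuous from $w=0$,

$$Ee^{iwU}=\prod_{\ell\ge0}\big\{e^{-iw\lambda\sigma_{\mu_\ell,\lambda}/t}\,P_{\mu_\ell,\lambda+2}(-t-iw\lambda)\big\}^{-N_\ell/2}.$$

**5. Fisher information.** The information involves $\operatorname{tr}S_\lambda^2$, which for a general Gaussian model cannot be recovered from the determinant. For the Matérn model it can.

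PROPOSITION 3. *With $\sigma=\sigma_{\mu,\gamma}$,*

$$t^2\operatorname{tr}S_\gamma^2=\sigma-t\dot\sigma-(\gamma+1)t^2\kappa_\gamma\kappa_{\gamma+1}, \tag{29}$$

$$(\gamma-1)\,t^2\operatorname{tr}S_\gamma^2=\frac t4+t\dot\sigma-\sigma(\sigma+\mu-\gamma+1). \tag{30}$$

PROOF. By Proposition 1(b), $\operatorname{tr}S_\gamma^2=\sum_\delta(\kappa_\delta^2+2\kappa_\delta\kappa_{\delta-1})$, where $\delta=\gamma,\gamma-1,\ldots$. By (12) and (18),

$$\dot\kappa_\delta=(\delta-2)\kappa_\delta\kappa_{\delta-1}-\kappa_\delta^2-(\delta+1)\kappa_\delta\kappa_{\delta+1}.$$

These terms are $O(|\delta|^{-3})$ locally uniformly in $t$, so we may sum over $\delta$. The result is

$$\frac d{dt}\Big(\frac\sigma t\Big)=-\operatorname{tr}S_\gamma^2-(\gamma+1)\kappa_\gamma\kappa_{\gamma+1},$$

which is (29).

Now $(\gamma-1)t\kappa_\gamma=v-\sigma$ and $(\gamma+1)t\kappa_{\gamma+1}=u-\sigma$. Using (21) and $u+v=m-\mu$, we find that $\gamma-1$ times (29) equals

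$$(\gamma-1-m)(\sigma-t\dot\sigma)+\sigma(m-\mu)-\sigma^2.$$

Substituting $m=\gamma+1/(4\dot\sigma)$ gives (30). □

THEOREM 5. *Let $d\le3$, and let $\alpha>0$ and $\phi$ be known. The Fisher information about $\theta$ in the record on a ball of radius $R$ is*

$$\mathcal I(\theta)=\frac{2\lambda^2}{\theta^2}\sum_{\ell\ge0}N_\ell\,t^2\operatorname{tr}S^2_{\mu_\ell,\lambda}<\infty,$$

*with terms given by* (29). *For $\lambda\ne1$ this is* (3). *Every finite design in the ball has information at most $\mathcal I(\theta)$. Along every dense sequence, the information converges to $\mathcal I(\theta)$, and so does the efficient information about $\theta$ when $\phi$ is unknown.*

PROOF. The score for $t$ has variance $\frac12\lambda^2\|\mathbf S\|_2^2$, and $dt/d\theta=2t/\theta$. Formula (3) follows from (30), because $\mu_\ell-\lambda+1=\ell-\alpha$. For a finite design, $\mathbf S$ is replaced by $\mathbf S_n$, whose norm is at most $\|\mathbf S\|_2$ and converges to it along a dense sequence. If $\phi$ is unknown, $\|\mathbf S_n\|_2^2$ is replaced by $\|\mathbf S_n\|_2^2-(\operatorname{tr}\mathbf S_n)^2/n$. By (28), this has the same limit. □

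Since information increases with the domain, the values (3) for an inscribed and a circumscribed ball bracket the information in any other bounded domain with nonempty interior.

REMARK. An unknown constant mean is handled by a shift of index. Contrasts correspond to elements of $\mathbf H$ that vanish at $\omega=0$. This constrains only the degree $\ell=0$, where the constrained space is the isometric image $xH_{\mu_0+2,\lambda}$. Hence (25) and Theorem 5 hold for the restricted likelihood, with $\mu_0$ replaced by $\mu_0+2$ and the corresponding term read from (29) or (30). The square root of this information is, up to a constant, the pointwise dense-sampling limit of the unnormalized reference prior for $\theta$ of Berger, De Oliveira and Sansó [2].

We next turn to the model of [15].

COROLLARY 1. *Consider the field on $[0,1]^p$ whose covariance is a product of $p$ one-dimensional covariances* (1), *with parameters $(\alpha,\phi,\theta_i)$. Let it be observed on $\{1/n,\ldots,n/n\}^p$. For every $\alpha>0$, its Fisher information matrix has $I_{\phi\phi}=p^2n^p/(2\phi^2)$ and*

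$$I_{\theta_i\theta_i}\sim n^{p-1}\mathcal I(\theta_i),\qquad I_{\phi\theta_i}\sim\frac{p\,n^{p-1}g(\theta_i)}{2\phi},\qquad I_{\theta_i\theta_j}\sim\frac{n^{p-2}g(\theta_i)g(\theta_j)}2$$

*for $i\ne j$. Here $\mathcal I$ is evaluated with $d=1$ and $t=\theta^2/4$, and $g(\theta)=-2\lambda(\sigma_{-1/2,\lambda}+\sigma_{1/2,\lambda})/\theta$.*

PROOF. The covariance matrix $\Sigma$ is a Kronecker product. So each entry $\frac12\operatorname{tr}(\Sigma^{-1}\partial\Sigma\,\Sigma^{-1}\partial'\Sigma)$ factors into one-dimensional traces. Their limits are given by Theorem 5 and (26). □

**6. Asymptotic approximations.** On an interval, the solutions are close to elementary functions when the interval is long relative to the range.

THEOREM 6. *Let $d=1$, let the interval have length $T$, and let $\rho=\theta T/2\to\infty$ with $\alpha$ fixed. For every $N$ and $\mu=\pm1/2$,*

$$\sigma_{\mu,\lambda}=\frac\rho2+\frac\lambda4-\frac\mu2+O(\rho^{-N}).$$

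*Consequently, for a constant $C>0$,*

$$\tau_{-1/2,\lambda}\,\tau_{1/2,\lambda}=C\rho^{-\lambda^2}e^{-2\lambda\rho}\{1+O(\rho^{-N})\},$$

$$\theta^2\mathcal I(\theta)=\frac{\lambda^2\theta T}2+\frac{\lambda^2(3\lambda-1)}4+O(\rho^{-N}).$$

*For $\alpha=3/2,5/2,\ldots$, the remainders vanish identically.*

PROOF. Let $\gamma\in\lambda+\mathbb Z$. Proposition 1 gives $0<t\kappa_\gamma<1$. Hence $v_\gamma=\sigma_\gamma+O(1)$, and both $h_\gamma$ and $h_{\gamma-1}$ equal $2\sigma_\gamma+O(1)$. By (13), $4h_\gamma h_{\gamma-1}>t$, so $\sigma_\gamma\to\infty$. Also by (13),

$$v_\gamma(v_\gamma+\mu)=\frac t4\Big(1+\frac\gamma{h_\gamma}\Big)\Big(1+\frac{\gamma-1}{h_{\gamma-1}}\Big). \tag{31}$$

Therefore $\sigma_\gamma=\rho/2+O(1)$.

Put $\sigma_\gamma^*=\rho/2+\gamma/4-\mu/2$. The associated quantities are

$$t\kappa^*_\gamma=\tfrac14,\qquad v^*_\gamma=\tfrac12(\rho+\gamma-\mu-\tfrac12),\qquad h_\gamma^*=\rho.$$

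They satisfy (31) exactly, because $\mu^2=1/4$.

Suppose that $\sigma_\gamma-\sigma^*_\gamma=O(\rho^{-N})$ for each $\gamma$, as we have shown for $N=0$. Then $h_\gamma=\rho+O(\rho^{-N})$, and (13) gives $t\kappa_\gamma=1/4+O(\rho^{-N-1})$. Subtracting the two versions of (31) gives

$$(v_\gamma-v_\gamma^*)(v_\gamma+v_\gamma^*+\mu)=O(\rho^{-N}).$$

So $v_\gamma-v_\gamma^*=O(\rho^{-N-1})$, and by (12) the same bound holds for $\sigma_\gamma-\sigma_\gamma^*$. Induction proves the first assertion.

The determinant formula follows from (11). By (14) and (29),

$$t^2\operatorname{tr}S_\lambda^2=\frac\rho4+\frac{3\lambda-1}{16}-\frac\mu2+O(\rho^{-N}),$$

and summing over $\mu=\pm1/2$ gives the information. Finally, Theorem 3(b) gives $\sigma_1=\sigma_1^*$. The first relation in (20) then gives $\sigma_\gamma=\sigma_\gamma^*$ for all integers $\gamma\ge1$. □

REMARK. For $\lambda=2$ and $T=1$, Theorem 6 gives the determinant factor $\theta^{-4}e^{-2\theta}$, the information $(2\theta+5)/\theta^2$, and $g(\theta)=-2(\theta+2)/\theta$. These agree with Theorems 5 and 8 of [15]. If $\lambda$ is not an integer, $\sigma_\lambda$ is not identically $\sigma^*_\lambda$. Otherwise (19) and the definition of $v_\gamma$ would force $\sigma_{\lambda-j}=\sigma^*_{\lambda-j}$ for all $j$, and for fixed $t$ the latter is eventually negative.

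## APPENDIX A

LEMMA A.1. *The space $H_{\mu,\gamma}$ is a Hilbert space, and as a set it depends only on $\mu-\gamma$. Its norms for different $t>0$ are equivalent, and $t=0$ may be included if $\mu-\gamma>-1$. Norm convergence implies locally uniform convergence in $\mathbb C$, and the inclusion $H_\gamma\subset H_{\gamma+1}$ is compact. If $F\in H_\gamma$, then $xF'\in H_{\gamma+1}$ and $|F(k^2)|\le C(1+|k|)^Ne^{|\operatorname{Im}k|}$ for some $C$ and $N$.*

PROOF. Put $g(k)=F(k^2)$ and

$$[g]^2=\int_{\mathbb R}|g|^2(1+k^2)^{\mu-\gamma+1/2}\,dk.$$

Then $\|F\|_\gamma<\infty$ if and only if $[g]<\infty$. Subtracting a Taylor polynomial from $g$ and dividing by a power of $k$ produces a square integrable function of type at most 1. By the Paley–Wiener theorem, $g$ therefore satisfies the stated bound, and it is the Fourier transform of an even distribution supported in $[-1,1]$. Such distributions form a closed subspace of the Sobolev space with norm $[g]$.

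Let $\chi$ be a smooth, compactly supported function equal to 1 near $[-1,1]$. Then $g$ is a constant multiple of $g*\hat\chi$. Since $\hat\chi$ decreases rapidly, $[g']\le C[g]$, and $|g|\le C[g]$ on each compact subset of $\mathbb C$. As $xF'(x)=kg'(k)/2$, we obtain $xF'\in H_{\gamma+1}$. We also obtain $\|F\|_\gamma\le C[g]$.

For the reverse inequality, suppose that $[g_n]=1$ and $\|F_n\|_\gamma\to0$. By Montel's theorem a subsequence converges locally uniformly, necessarily to zero. The contribution of $|k|\le1$ to $[g_n]$ then tends to zero. The contribution of $|k|>1$ is at most $C\|F_n\|_\gamma$, and we have a contradiction. So the norms are equivalent. Compactness follows from Montel's theorem and the fact that $1/z\to0$ at infinity. □

LEMMA A.2. *Let $f(\omega)=\phi(t+|\omega|^2)^{-\lambda}$, and let $\mathbf H$ be the closed real span of $\{e^{i\omega\cdot y}:|y|\le1\}$ in $L^2(f)$. Then $\mathbf H$ is the orthogonal sum over $Y$ of the isometric images of $H_{\mu_\ell,\lambda}$ under*

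$$F\mapsto(2/\phi)^{1/2}i^\ell Y(\omega)F(|\omega|^2).$$

*If $d\le3$, the compression $\mathbf S$ of $(t+|\omega|^2)^{-1}$ to $\mathbf H$ is Hilbert–Schmidt, with norm locally bounded in $t>0$.*

PROOF. Polar coordinates give the isometry and the orthogonality, and (10) shows that $\mathbf H$ is contained in the sum.

Conversely, let $g(\omega)=i^\ell Y(\omega)F(\omega\cdot\omega)$. For complex $\omega$ we have $|\operatorname{Im}\sqrt{\omega\cdot\omega}|\le|\operatorname{Im}\omega|$. So by Lemma A.1 and the Paley–Wiener–Schwartz theorem, $g$ is the Fourier transform of a real distribution supported in the unit ball. Shrinking this distribution by a dilation and then mollifying it approximates $g$ in $L^2(f)$ by transforms of smooth functions supported in the ball. These belong to $\mathbf H$.

Finally, the convolution argument of Lemma A.1, applied in $\mathbb R^d$, gives $|g(\omega)|^2f(\omega)\le C\|g\|^2$ for $g\in\mathbf H$. Hence an orthonormal basis $(g_i)$ satisfies $\sum_i|g_i|^2f\le2C$, and

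$$\|\mathbf S\|_2^2\le\sum_i\int\frac{|g_i|^2f}{(t+|\omega|^2)^2}\,d\omega\le2C\int\frac{d\omega}{(t+|\omega|^2)^2}.$$

The last integral is finite for $d\le3$. □
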